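\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm,hyperref}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\hw}{\widehat{w}}

\begin{document}
\title{The Computational Power of Exploiter:\\ Polynomial-Time Self-Play in Bellman Complete Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Self-play with an exploiter learns a Nash policy of a zero-sum Markov game from polynomially many samples whenever a linear value class is closed under the appropriate Bellman backups \cite{JLY}. The known algorithms solve a nonconvex global optimization problem in every episode. This paper gives an algorithm that uses only linear algebra, Gaussian noise and matrix games at visited states. Under the same completeness condition, with dimension $d$, horizon $H$ and coefficient bound $L$, it finds an $\epsilon$-approximate Nash policy in time $(dHL/\epsilon)^{O(k)}\poly(|\cA|,|\cB|)$. Here $k$ counts the opponent's options at states where both players move. The time is therefore polynomial for all turn-based games, and for simultaneous games against an opponent with boundedly many actions. It is polynomial for every $k$ if completeness holds for both players. The one-player case gives a short new proof that linear Bellman complete MDPs are efficiently learnable. Under standard complexity assumptions, the general guarantee can dispense with neither the dependence on $k$ nor the exploiter.
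\end{abstract}

\section{Introduction}

Strong game-playing agents combine self-play with function approximation \cite{Silver}, and some also train exploiters whose only job is to beat the main agent \cite{Vinyals}. Jin, Liu and Yu \cite{JLY} explained the statistical role of the exploiter. It allows a Nash policy to be learned when the value class is merely \emph{complete}, meaning that Bellman backups of its members stay in the class. Earlier algorithms needed backups of exploration bonuses to stay in the class as well.

This generality came at a computational price. Their algorithm searches a nonconvex confidence set for its most optimistic member, and they left efficient algorithms as an open problem. Even for a single agent with linear features, the problem was settled only recently, by Golowich and Moitra \cite{GM} for a constant number of actions and by Fan \cite{Fan} in general. Both proofs use that a maximum of linear functions is convex. The value of a matrix game is neither convex nor concave in its entries. We therefore ask:
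\begin{center}
\textbf{When can self-play learn a Nash policy in polynomial time\\ under linear Bellman completeness?}
\end{center}
Our contributions are as follows.
\begin{itemize}
\item We design \textsc{Plan\_with\_Exploiter}, a self-play algorithm with no global optimization step. Under the completeness condition of \cite{JLY} and a bound on coefficients, it runs in polynomial time whenever the \emph{simultaneity} $k$ of the game is bounded (Theorem~\ref{thm:main}). Turn-based games have $k=1$, whatever the number of actions. If completeness holds for both players, $k$ plays no role. To our knowledge, this is the first efficient algorithm for games that rests on completeness and not on linear transition kernels.
\item We show that the scope of this guarantee is not an artifact. The exponent must grow with $k$ (Theorem~\ref{thm:k}). Moreover, on games that our algorithm solves in polynomial time, a learner who does not control the opponent cannot efficiently earn even the Nash value (Theorem~\ref{thm:online}).
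\end{itemize}
Our results concern linear classes with exact completeness. The polynomials have large degree, and we have not tried to reduce it.

\paragraph{Technical Challenges.}
A bonus must dominate the regression error, but the error scales with the regression target, which contains the later bonuses. This feedback makes bonuses grow exponentially in $H$, and clipping them destroys linearity. We use three ideas.

First, we evaluate a parameter $w$ by playing the stage equilibrium of $\alpha w+\zeta$, with $\alpha$ uniform in $[0,1]$ and $\zeta$ Gaussian. The expected payoff is $\E[V_{w+\zeta}-V_\zeta]$, where $V$ is the value of the stage game. This expression is monotone in the payoffs, with no convexity required. Hence the loss from regression error is at most an absolute constant, however large the bonuses are.

Second, we collect data that are \emph{closed under transitions}: the successors of explored state-action pairs are explored too. The expected future loss is then a bounded linear function that nearly vanishes on the data, and a bonus of fixed size can pay for it.

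Third, we build that bonus from the stage exploitability of the current strategy under a random change of parameter. This quantity is nonnegative and has a linear backup. It detects a missed opportunity once $k$ linear forms of the change have been guessed approximately.

\subsection{Related Works}

\paragraph{Markov games.}
Efficient algorithms are known when rewards and transition kernels are linear in the features \cite{Xie}. Completeness is a much weaker condition. Under it, \cite{JLY} and \cite{Huang} prove polynomial sample complexity by global optimism. We keep the outer loop of \cite{JLY}, which stops when the estimates of an optimistic main player and an optimistic exploiter meet, and replace both of its optimization steps.

\paragraph{Markov decision processes.}
Linear Bellman complete MDPs are statistically tractable \cite{Zanette}. Efficient algorithms exist for deterministic transitions \cite{Wu,MRO}, for constantly many actions \cite{GM}, and in general \cite{Fan}. From \cite{GM} we take Bellman-linear functions, perturbed greedy policies, and the one-player form of the bounded difference \eqref{eq:g}. From \cite{Fan} we take the replay of old policies and the idea of paying an additively growing debt with widths of fixed size. Closed data let us dispense with the separation tests and the reward spanner of \cite{Fan}. The backward pass follows policy search by dynamic programming \cite{PSDP}.

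\paragraph{Hardness.}
Competing with the best response to an adversary is hard even in tabular games \cite{BJY,LWJ}. Theorem~\ref{thm:online} concerns the weaker benchmark of the Nash value. The proof of Theorem~\ref{thm:k} hides the reward by geometric decay, as in the lower bounds for linear realizability \cite{WAS,KLLM}. It also uses linear relaxations of formulas \cite{FHW} and list decoding of NP witnesses \cite{KS}.

\section{Preliminaries}

We consider an episodic zero-sum Markov game with horizon $H$, a countable state space $\cS$, finite action sets $\cA$ (max-player) and $\cB$ (min-player), transitions $\P_h$, rewards $r_h\ge0$ and initial state $s_1$. Rewards sum to at most $1$ along any sequence of states and actions. We write $\P_hf(s,a,b)$ for the expectation of $f$ at the next state.

\paragraph{Values and learning objective.}
Let $V_h^{\mu,\nu}$ be the value function of a policy pair. Let $V_h^{\mu,\dagger},Q_h^{\mu,\dagger}$ be the value functions of $\mu$ against a best response, and $V_h^\star,Q_h^\star$ the Nash value functions. A policy $\mu$ is \emph{$\epsilon$-approximate Nash} if $V_1^{\mu,\dagger}(s_1)\ge V_1^\star(s_1)-\epsilon$. In self-play the learner chooses both players' actions. Every episode starts at $s_1$.

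\subsection{Function Approximation}

At each visited state the learner can evaluate features $\phi_h(s,a,b)\in\R^d$, which we extend bilinearly to mixed actions. We drop $h$ when it is clear. For $\theta\in\R^d$ let
\[
V_\theta^\mu(s)=\min_{b}\ip{\phi(s,\mu(s),b)}{\theta},\qquad
V_\theta(s)=\max_\mu V^\mu_\theta(s),\qquad
|\theta|_s=\max_{a,b}|\ip{\phi(s,a,b)}{\theta}|.
\]
Let $\mu_\theta(s)$ and $\nu_\theta(s)$ be the lexicographically largest optimal strategies of the two players in the matrix game $\ip{\phi(s,\cdot,\cdot)}{\theta}$. Theorem~\ref{thm:main} also holds for any other tie-breaking rule that the learner can evaluate.

A bounded function $f$ of the step-$h$ state is \emph{Bellman-linear} if $\P_{h-1}f=\ip{\phi_{h-1}}{w}$ for some $w\in\R^d$. For $h=1$ this is no restriction.

\begin{assumption}[Self-completeness]\label{as:comp}
Each $r_h$ is linear in $\phi_h$, and $V^{\mu_\theta}_{\theta'}$ is Bellman-linear at every step for all $\theta,\theta'\in\R^d$.
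\end{assumption}

This is Assumption 3 of \cite{JLY}, extended by homogeneity from a ball of parameters to all of $\R^d$. In place of the ball we use the following normalization. It is implied by the ones in \cite{GM,Fan}.

\begin{assumption}[Boundedness]\label{as:bdd}
We have $\|\phi_h\|\le1$. For a known $L\ge1$, each $r_h$ has a coefficient vector of norm at most $L$, and for every Bellman-linear $f$ the backup $\P_{h-1}f$ has one of norm at most $L\|f\|_\infty$.
\end{assumption}

The next assumption is optional.

\begin{assumption}[Completeness for the min-player]\label{as:mirror}
The function $s\mapsto\max_a\ip{\phi(s,a,\nu_\theta(s))}{\theta'}$ is Bellman-linear at every step for all $\theta,\theta'$.
\end{assumption}

In upper bounds, running time counts real arithmetic and standard linear algebra, random draws, feature evaluations, and linear programs for $|\cA|\times|\cB|$ matrix games. Lower bounds are for randomized Turing machines, and include the time to run the returned policy for one episode.

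\section{Main Results}

\subsection{Algorithm}

Algorithm~\ref{alg:main} keeps a list $\Pi$ of joint policies. Each round calls one planner twice, first for the main player and then for the exploiter. If the two estimates disagree, the exploiter's match is added to $\Pi$. We describe the ingredients in turn.

\paragraph{Two tasks.}
A task specifies a signed reward and, at each state, a matrix whose entries are mixed joint actions.
\begin{itemize}
\item The \emph{main task} has reward $r$, rows $a$, columns $b$ and entries $(a,b)$.
\item The \emph{exploiter task against $\mu$}, where each $\mu_h$ is of the form $\mu_{\theta_h}$, has reward $-r$, rows $b$, a single column and entries $(\mu_h(s),b)$.
\end{itemize}
Score the entries by $\ip{\phi}{\theta}$, let the row player maximize, and call the value $\cV_\theta(s)$. Thus $\cV_\theta=V_\theta$ in the main task and $\cV_\theta=-V^\mu_{-\theta}$ in the exploiter task. To \emph{play $\theta$} is to draw a joint action from the lexicographically largest optimal strategies of this matrix game.

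\paragraph{Data collection.}
Let $\mu_0$ be $\mu_\theta$ at $\theta=0$. The \emph{center policy} plays a fresh $\theta\sim N(0,I)$ in the exploiter task against $\mu_0$. The \emph{reference policy} $\piref$ follows the center policy with probability $H/(H+1)$. Otherwise it picks a uniformly random member of a $2$-approximate barycentric spanner of $\{\phi(s,a,b)\}_{a,b}$. This is a set of at most $d$ joint actions whose features express all features at $s$ with coefficients in $[-2,2]$. It can be found in polynomial time \cite{AK}.

We gather data by following a member of $\Pi$ up to a random step and following $\piref$ \emph{from then on}. This is what makes the data closed under transitions.

\paragraph{Probes.}
Bonuses are built from a probe $\Xi(s;\theta,u)$. Let
\[
\Omega(s;\mu,u)=\big[-V^\mu_u(s)-V^\mu_{-u}(s)\big]+\big[V_u(s)-V^{\mu_0}_u(s)\big],
\]
and define
\begin{equation}\label{eq:probe}
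\Xi(s;\theta,u)=
\begin{cases}
V_{\theta+u}(s)-V^{\mu_\theta}_{\theta+u}(s)+\Omega(s;\mu_\theta,u)&\text{main task},\\
\max_a\ip{\phi(s,a,\nu_\theta(s))}{u}-V_u^{\mu_0}(s)&\text{main task, if Assumption~\ref{as:mirror} is used},\\
\Omega(s;\mu,u)&\text{exploiter task against }\mu.
\end{cases}
\end{equation}

\begin{algorithm}[t]
\caption{\textsc{Plan\_with\_Exploiter}}\label{alg:main}
\begin{algorithmic}[1]
\STATE $\Pi\leftarrow(\piref)$.
\FOR{round $1,\dots,T-1$}
\STATE $(\hw,\cdot,\overline V)\leftarrow\textsc{Optimistic\_Plan}(\text{main task},\Pi)$. Set $\mu_h=\mu_{\hw_h}$ for all $h$.
\STATE $(\cdot,\pi,\widehat W)\leftarrow\textsc{Optimistic\_Plan}(\text{exploiter task against }\mu,\Pi)$. Set $\underline V=-\widehat W$.
\STATE If $\overline V-\underline V\le\epsilon/2$, \textbf{return} $\mu$. Otherwise append $\pi$ to $\Pi$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
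\caption{\textsc{Optimistic\_Plan}$(\text{task},\Pi)$}\label{alg:plan}
\begin{algorithmic}[1]
\FOR{$h=H,\dots,1$}
\STATE Collect $n$ independent pairs $(X,Y)$ as follows. Draw $(i,j)$ uniformly from $[T]\times[H]$. If $i>|\Pi|$ or $j>h$, record $(0,0)$. Otherwise follow the $i$th member of $\Pi$ before step $j$, $\piref$ at steps $j,\dots,h$, and $\pi_{h+1},\dots,\pi_H$ afterwards. Record $X=\phi_h(s_h,a_h,b_h)$. Let $Y$ be the sum of the task rewards from step $h$ on and the bonuses from step $h+1$ on.
\STATE $\widehat\Sigma_h\leftarrow\frac1n\sum XX^\top$, \quad $\Lambda_h\leftarrow\widehat\Sigma_h+\lambda_2I$, \quad $\hw_h\leftarrow\Lambda_h^{-1}\frac1n\sum XY$.
\STATE $N_h\leftarrow4HL\sqrt{\lambda_1}\,(\widehat\Sigma_h+\lambda_1I)^{-1/2}$.
\STATE \textbf{Policy} $\pi_h$: draw $\alpha\sim\mathrm{Unif}[0,1]$ and $\zeta\sim N(0,\beta^2\lambda_2\Lambda_h^{-1})$, and play $\alpha\hw_h+\zeta$.
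\STATE \textbf{Bonus} at $s$: draw a fresh such $\zeta$ and $\gamma\sim N(0,I)$, and pay
$p^{-1}\mathbf 1\{\|\gamma\|^2\le6d\}\,\Xi(s;\hw_h+\zeta,N_h\gamma)$.
\ENDFOR
\STATE Let $\widehat W$ be the average total of task rewards and bonuses in $n$ episodes of $\pi$. \textbf{Return} $(\hw,\pi,\widehat W)$.
\end{algorithmic}
\end{algorithm}

\subsection{Complexity Measure}

\begin{definition}[Simultaneity]
Consider the pairs $(h,s)$ at which $\phi_h(s,a,b)$ depends on $a$. The \emph{simultaneity} $k$ is the largest number of distinct columns of the array $\phi_h(s,\cdot,\cdot)$ at such a pair, or $1$ if there is none.
\end{definition}

Always $k\le|\cB|$. States where the opponent moves alone do not count, and neither does the number of the max-player's own actions. The algorithm needs only an upper bound on $k$.

\subsection{Theoretical Guarantees}

We set the parameters in the following order, where $c_0$ is a large absolute constant:
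\begin{equation}\label{eq:par}
\begin{gathered}
\eta=\frac{\epsilon}{20H},\qquad p=\frac1{15}\Big(\frac{\eta}{11HL\sqrt d}\Big)^k,\qquad M=\frac{61H^2L\sqrt d}{p},\qquad\beta=\frac{2LM^2}{\eta},\\
\sqrt{\lambda_1}=\frac{\eta^2}{32\beta^2d^4H^3},\quad
\sqrt{\lambda_2}=\frac{\lambda_1}{14(dH)^{3/2}\beta},\quad
T=\Big\lceil\frac{3Hd}{\sqrt{\lambda_1}}\Big\rceil,\quad
n=\Big\lceil\frac{c_0d^2M^2}{\lambda_2^2}\log\frac{dTH}{\delta}\Big\rceil.
\end{gathered}
\end{equation}

\begin{theorem}[Efficient self-play]\label{thm:main}
Let Assumptions~\ref{as:comp} and~\ref{as:bdd} hold, and let $\epsilon,\delta\in(0,1/2]$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} returns an $\epsilon$-approximate Nash policy. It uses
\[
(dHL/\epsilon)^{O(k)}\log(1/\delta)
\]
episodes, and its running time is at most $\poly(d,H,|\cA|,|\cB|)$ times this number. If Assumption~\ref{as:mirror} also holds, then $k$ may be replaced by $1$, whatever the simultaneity of the game.
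\end{theorem}

The theorem assumes no reachability, no simulator and no gap. The output is a single Markov policy, described by $H$ vectors. The number of episodes does not depend on $|\cS|$ or $|\cA|$, and depends on $|\cB|$ only through $k$. Without Assumption~\ref{as:mirror}, the exponent of the running time has to grow with $k$.

\begin{theorem}[Large simultaneity]\label{thm:k}
Let $N=dHL|\cA||\cB|/\epsilon$. Unless $\mathrm{NP}=\mathrm{RP}$, no self-play learner with running time $\poly(N)$ returns an $\epsilon$-approximate Nash policy with probability $2/3$ in all games satisfying Assumptions~\ref{as:comp} and~\ref{as:bdd}. Under the randomized exponential time hypothesis, time $2^{N^c}$ does not suffice either, for some $c>0$.
\end{theorem}

\subsection{Adversarial Opponents}

In the online setting, the learner controls only the max-player and suffers regret $\sum_{t\le K}[V_1^\star(s_1)-V_1^{\mu^t,\nu^t}(s_1)]$. Statistically this is the easier problem, since \cite{JLY} solve it under weaker assumptions than they need for self-play. Computationally the order is reversed.

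\begin{theorem}[The exploiter is necessary]\label{thm:online}
Consider turn-based games with $|\cA|=2$ and $|\cB|=3$ that satisfy Assumptions~\ref{as:comp}--\ref{as:mirror}. Unless $\mathrm{NP}=\mathrm{RP}$, no learner with running time $\poly(d,H,L,K)$ has expected regret $\poly(d,H,L)K^{1-c}$ for a constant $c>0$. This holds even against a fixed Markov opponent whose actions are observed.
\end{theorem}

\section{Examples}

Assumptions~\ref{as:comp} and~\ref{as:bdd} are in force throughout this section.

\paragraph{MDPs.}
If $|\cB|=1$, then $k=1$. Theorem~\ref{thm:main} recovers the polynomial-time guarantee of \cite{Fan}, with a worse dependence on $\epsilon$. For ties broken lexicographically by feature vector, Assumption~\ref{as:comp} is equivalent to linear Bellman completeness \cite[Lemma 2.2]{Fan}.

\paragraph{Turn-based games.}
If at each state the features depend on only one player's action, then $k=1$. The running time is polynomial in all parameters, including both numbers of actions.

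\paragraph{Completeness for both players.}
Under Assumption~\ref{as:mirror}, running the algorithm once for each player gives an approximate Nash equilibrium in polynomial time. This case contains linear Markov games \cite{Xie}.

\paragraph{Opponents with few actions.}
If $|\cB|$ is bounded, the running time is polynomial for any $|\cA|$. This case is not contained in the previous one. For example, let $d=1$ and $\phi_1\equiv0$. Let the first action choose between a state with zero features and a state whose feature matrix has rows $(0,0)$, $(1,-2)$ and $(2,-1)$. The first row is optimal for every $\theta$, so Assumption~\ref{as:comp} holds. For $\theta=1$ and $\theta'=-1$, the function in Assumption~\ref{as:mirror} is at least $1$ at the second state, however ties are broken. It is therefore not Bellman-linear.

\section{Conclusion}

Under linear Bellman completeness, self-play with an exploiter is computationally efficient when simultaneity is bounded or when completeness holds for both players. We do not know whether the running time can be improved to $f(k)\poly(N)$, or whether bounding $|\cA|$ alone is enough. It also remains open whether the dependence on the coefficient bound can be made logarithmic, as it is in the statistical results.

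\begin{thebibliography}{99}\small
\bibitem{AK} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{JCSS}, 2008.
\bibitem{PSDP} J. A. Bagnell, S. Kakade, A. Ng and J. Schneider. Policy search by dynamic programming. \emph{NeurIPS}, 2003.
\bibitem{BJY} Y. Bai, C. Jin and T. Yu. Near-optimal reinforcement learning with self-play. arXiv:2006.12007.
\bibitem{Fan} C. Fan. Computationally efficient reinforcement learning under linear Bellman completeness. arXiv:2612.08768.
\bibitem{FHW} S. Fiorini, T. Huynh and S. Weltge. Strengthening convex relaxations of 0/1-sets using Boolean formulas. arXiv:1711.01358.
\bibitem{GM} N. Golowich and A. Moitra. Linear Bellman completeness suffices for efficient online reinforcement learning with few actions. \emph{COLT}, 2024.
\bibitem{Huang} B. Huang, J. D. Lee, Z. Wang and Z. Yang. Towards general function approximation in zero-sum Markov games. arXiv:2107.14702.
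\bibitem{JLY} C. Jin, Q. Liu and T. Yu. The power of exploiter: Provable multi-agent RL in large state spaces. arXiv, June 2021.
\bibitem{KLLM} D. Kane, S. Liu, S. Lovett and G. Mahajan. Computational-statistical gap in reinforcement learning. \emph{COLT}, 2022.
\bibitem{KS} R. Kumar and D. Sivakumar. Proofs, codes, and polynomial-time reducibilities. \emph{CCC}, 1999.
\bibitem{LWJ} Q. Liu, Y. Wang and C. Jin. Learning Markov games with adversarial opponents: Efficient algorithms and fundamental limits. arXiv:2203.06803.
\bibitem{MRO} Z. Mhammedi, A. Rakhlin and N. Okolo. End-to-end efficient RL for linear Bellman complete MDPs with deterministic transitions. arXiv:2603.23461.
\bibitem{Silver} D. Silver et al. Mastering the game of Go without human knowledge. \emph{Nature}, 2017.
\bibitem{STV} M. Sudan, L. Trevisan and S. Vadhan. Pseudorandom generators without the XOR lemma. \emph{JCSS}, 2001.
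\bibitem{VV} L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. \emph{TCS}, 1986.
\bibitem{Vinyals} O. Vinyals et al. Grandmaster level in StarCraft II using multi-agent reinforcement learning. \emph{Nature}, 2019.
\bibitem{WAS} G. Weisz, P. Amortila and C. Szepesv\'ari. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. \emph{ALT}, 2021.
\bibitem{Wu} R. Wu, A. Sekhari, A. Krishnamurthy and W. Sun. Computationally efficient RL under linear Bellman completeness for deterministic dynamics. \emph{ICLR}, 2025.
\bibitem{Xie} Q. Xie, Y. Chen, Z. Wang and Z. Yang. Learning zero-sum simultaneous-move Markov games using function approximation and correlated equilibrium. \emph{COLT}, 2020.
\bibitem{Zanette} A. Zanette, A. Lazaric, M. Kochenderfer and E. Brunskill. Learning near optimal policies with low inherent Bellman error. \emph{ICML}, 2020.
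\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}

Fix a list $\Pi$ with $1\le|\Pi|\le T$. Let $\rho_h$ be the sub-probability law of $(s_h,a_h,b_h)$ in Line 2 of Algorithm~\ref{alg:plan}, where draws with $i>|\Pi|$ or $j>h$ carry no mass. Let $\bar\rho_h$ be its state marginal, and put
\[
\Sigma_h=\int\phi_h\phi_h^\top\,d\rho_h,\qquad
\omega_h(s)=\sqrt{\lambda_1}\max_{a,b}\|\phi_h(s,a,b)\|_{(\Sigma_h+\lambda_1I)^{-1}}.
\]
These objects depend only on $\Pi$, so both calls in a round share them. Under $\rho_h$ the action is drawn from $\piref$. Every pair $(i,j)$ that is kept at step $h$ is also kept at step $h+1$, so the data are closed under transitions:
\begin{equation}\label{eq:closed}
\rho_h\P_h\le\bar\rho_{h+1}\quad\text{as measures on }\cS.
\end{equation}
Let $c_h(s)$ be the mean feature of the center policy at $s$. Jensen's inequality and the spanner property give, for all $u$,
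\begin{equation}\label{eq:ref}
\ip{c_h(s)}{u}^2\le(1+1/H)\,\E_{\piref(s)}\ip{\phi}{u}^2,\qquad
|u|_s^2\le8d^2H\,\E_{\piref(s)}\ip{\phi}{u}^2.
\end{equation}

Now fix a call of Algorithm~\ref{alg:plan}. Let $F_h(s)$ be the mean bonus at step $h$. Let $W_h(s)$ be the expected total of task rewards and bonuses under $\pi$ from step $h$ on, with $W_{H+1}=0$. Write $r^\circ$ for the task reward. Let $(V^\circ,Q^\circ)$ be $(V^\star,Q^\star)$ in the main task and $(-V^{\mu,\dagger},-Q^{\mu,\dagger})$ in the exploiter task. The theorem follows from three lemmas, which we prove afterwards.

\begin{lemma}[Concentration]\label{lem:conc}
There are vectors $w_h$ with $\ip{\phi_h}{w_h}=r_h^\circ+\P_hW_{h+1}$, $\|w_h\|\le LM$ and $|w_h|_s\le M$ for all $s$. With probability at least $1-\delta$, in every call we have $|\widehat W-W_1(s_1)|\le\eta$ and, for all $h$ and $\lambda\in\{\lambda_1,\lambda_2\}$,
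\[
\tfrac12(\Sigma_h+\lambda I)\preceq\widehat\Sigma_h+\lambda I\preceq2(\Sigma_h+\lambda I),\qquad
\|\hw_h-w_h\|_{\Lambda_h}\le2LM\sqrt{\lambda_2}.
\]
\end{lemma}

The next two lemmas hold on this event.

\begin{lemma}[Optimism]\label{lem:opt}
In every call, $W_1(s_1)\ge V_1^\circ(s_1)-4H\eta$.
\end{lemma}

\begin{lemma}[Disagreement]\label{lem:gap}
In every round, with $\pi$ the joint policy returned by the exploiter call,
\[
\overline V-\underline V\le3H\eta+6\beta\sqrt d\,\sum_{h}\E_\pi\,\omega_h(s_h).
\]
\end{lemma}

\subsection{Proof of the Self-play Guarantee}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:conc}. Applying Lemma~\ref{lem:opt} to both calls gives
\[
V_1^\star(s_1)-V_1^{\mu,\dagger}(s_1)\le\overline V-\underline V+10H\eta .
\]
Since $10H\eta=\epsilon/2$, any returned policy is $\epsilon$-approximate Nash.

Suppose that a round does not return. By Lemma~\ref{lem:gap}, $\E_\pi\omega_h(s_h)\ge\eta/(\beta\sqrt d)$ for some $h$. Appending $\pi$ decreases no $\Sigma_{h'}$. Through the draws with $j=h$, it increases $\Sigma_h$ by a matrix $\Delta\succeq\frac1{TH}\E_{s_h\sim\pi}\E_{\piref(s_h)}\phi\phi^\top$. By the second inequality in \eqref{eq:ref},
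\[
\mathrm{tr}\big((\Sigma_h+\lambda_1I)^{-1}\Delta\big)\ge\frac{\E_\pi\,\omega_h(s_h)^2}{8d^2H^2\lambda_1T}\ge1,
\]
where we used
\begin{equation}\label{eq:lT}
\lambda_1T\le4Hd\sqrt{\lambda_1}=\frac{\eta^2}{8\beta^2d^3H^2}.
\end{equation}
Hence $\det(I+\Sigma_h/\lambda_1)$ at least doubles. As long as $|\Pi|\le T$, we have $\Sigma_h\preceq I$, and so
\[
0\le\sum_h\log_2\det(I+\Sigma_h/\lambda_1)\le Hd\log_2(1+1/\lambda_1)\le\frac{2Hd}{\sqrt{\lambda_1}}<T-1.
\]
One of the $T-1$ rounds must therefore return.

The algorithm uses at most $2T(H+1)n$ episodes, which is $(dHL/\epsilon)^{O(k)}\log(1/\delta)$ by \eqref{eq:par}. Each step of an episode needs $O(1)$ matrix games and at most one spanner. The number $k$ enters the analysis only through Lemma~\ref{lem:probe} below, which holds with $k=1$ under Assumption~\ref{as:mirror}.
\end{proof}

\subsection{Perturbed Play and Probes}

Linear functions of $\phi_{h-1}$ form a finite-dimensional space, which is closed under pointwise limits and pointwise integrals. Hence Bellman-linear functions are closed under linear combinations, bounded pointwise limits, and expectations with integrable sup norm. In both tasks $\cV_\theta$ is Bellman-linear, and
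\begin{equation}\label{eq:mono}
\cV_\theta(s)-\cV_{\theta'}(s)\le\max_{a,b}\ip{\phi(s,a,b)}{\theta-\theta'}\le|\theta-\theta'|_s.
\end{equation}
By backward induction, $Q_h^\circ=\ip{\phi_h}{v_h}$ and $V_h^\circ=\cV_{v_h}$ for vectors $v_h$ with $|v_h|_s\le1$. Let $\chi(s;\theta)$ be the mean feature obtained by playing $\theta$ at $s$.

\begin{lemma}[Perturbed play]\label{lem:smooth}
Let $\zeta$ be a nondegenerate Gaussian vector and $\alpha\sim\mathrm{Unif}[0,1]$. For every $\theta$, each coordinate of $\E\,\chi(\cdot\,;\theta+\zeta)$ is Bellman-linear. For every $w$,
\[
\E\ip{\chi(s;\alpha w+\zeta)}{w}=\E[\cV_{w+\zeta}(s)-\cV_\zeta(s)].
\]
\end{lemma}

\begin{proof}
Fix $s$, and let $A(\theta)$ be the score matrix of the task, which is linear in $\theta$. If $(x,y)$ and $(x',y')$ are the selected optimal strategies at $\theta$ and $\theta'$, the saddle point inequalities give
\[
x^\top A(\theta'-\theta)y'\le\cV_{\theta'}(s)-\cV_\theta(s)\le x'^\top A(\theta'-\theta)y.
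\]
So $\nabla_\theta\cV_\theta(s)=\chi(s;\theta)$ wherever the selection is continuous. The lexicographic selection is a semialgebraic function of $\theta$, hence continuous outside a null set. By \eqref{eq:mono} and dominated convergence,
\[
\E\,\chi(s;\theta+\zeta)=\nabla_\theta\,\E\,\cV_{\theta+\zeta}(s).
\]
The right side is a bounded limit of Bellman-linear difference quotients. Integrating it along the segment from $0$ to $w$ gives the identity.
\end{proof}

In particular, the coordinates of $c_h$ are Bellman-linear. Since $c_h(s)$ is an average of vectors $\phi(s,\mu_0(s),b)$, we also have $\ip{c_h(s)}{u}\ge V_u^{\mu_0}(s)$ for all $u$.

\begin{lemma}[Probes]\label{lem:probe}
Each probe in \eqref{eq:probe} is Bellman-linear in $s$ and satisfies $0\le\Xi(s;\theta,u)\le6|u|_s$. For all $s$ and $\theta,D\in\R^d$ there are at most $k$ vectors $z_j$ of norm at most $2$ such that, for every $u$,
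\begin{equation}\label{eq:dom}
\Xi(s;\theta,u)\ge\cV_{\theta+D}(s)-\cV_\theta(s)-\ip{c_h(s)}{D}-\max_j|\ip{z_j}{u-D}|.
\end{equation}
For the second and third probes one vector suffices.
\end{lemma}

\begin{proof}
Bellman-linearity is Assumption~\ref{as:comp}, together with Assumption~\ref{as:mirror} for the second probe. We now drop $s$ and $h$. Both brackets in $\Omega$ lie in $[0,2|u|]$. So does $V_{\theta+u}-V^{\mu_\theta}_{\theta+u}$, because both terms are within $|u|$ of $V_\theta$. So does the second probe, because its first term is at least $V_u$. Since $V_u\ge V_u^\mu$,
\begin{equation}\label{eq:Omega}
\Omega(\mu,u)\ge-V^\mu_{-u}-V_u^{\mu_0}\ge\ip{\phi(\mu,b)-c}{u}\qquad\text{for every }b.
\end{equation}

Consider the first probe at a state with at most $k$ distinct columns. Let $b_\theta$ minimize $\ip{\phi(\mu_\theta,b)}{\theta}$. Then $V^{\mu_\theta}_{\theta+u}\le V_\theta+\ip{\phi(\mu_\theta,b_\theta)}{u}$, so \eqref{eq:Omega} gives $\Xi\ge V_{\theta+u}-V_\theta-\ip{c}{u}$. Put $z_b=\phi(\mu_{\theta+D},b)-c$. There are at most $k$ such vectors, and
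\[
V_{\theta+u}-\ip{c}{u}\ge V^{\mu_{\theta+D}}_{\theta+u}-\ip{c}{u}\ge V_{\theta+D}-\ip{c}{D}-\max_b|\ip{z_b}{u-D}|.
\]
This proves \eqref{eq:dom} at such states.

In each remaining case we exhibit a mean feature $y$ with $\cV_{\theta+D}-\cV_\theta\le\ip{y}{D}$ and $\Xi\ge\ip{y-c}{u}$ for all $u$. Then \eqref{eq:dom} holds with the single vector $y-c$.
\begin{itemize}
\item For the first probe at a state where $\phi$ does not depend on $a$, take $y=\phi(\mu_\theta,b_\theta)$ and use \eqref{eq:Omega}.
\item For the second probe, take $y=\phi(a,\nu_\theta)$ with $a$ maximizing $\ip{\phi(a,\nu_\theta)}{D}$. Here $V_{\theta+D}\le\max_{a'}\ip{\phi(a',\nu_\theta)}{\theta+D}\le V_\theta+\ip{y}{D}$.
\item For the third probe, take $y=\phi(\mu,b)$ with $b$ maximizing $\ip{\phi(\mu,b)}{\theta+D}$, and use \eqref{eq:Omega}.\qedhere
\end{itemize}
\end{proof}

\subsection{Proof of the Concentration Lemma}

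\begin{proof}[Proof of Lemma~\ref{lem:conc}]
By Lemma~\ref{lem:probe}, every realized bonus at $(h,s)$ lies between $0$ and
\begin{equation}\label{eq:bonus}
\frac{59HL\sqrt d}{p}\cdot\sqrt{\lambda_1}\max_{a,b}\|\phi_h(s,a,b)\|_{(\widehat\Sigma_h+\lambda_1I)^{-1}}\ \le\ \frac{59HL\sqrt d}{p}.
\end{equation}
So $|Y|$ and $\|W_h\|_\infty$ are at most $M-1$.

Suppose that $W_{h+1}$ is Bellman-linear. Then Assumption~\ref{as:bdd} provides $w_h$ with the stated bounds, and
\begin{equation}\label{eq:W}
W_h(s)=\E\ip{\chi(s;\alpha\hw_h+\zeta)}{w_h}+F_h(s).
\end{equation}
Both terms are Bellman-linear, by Lemmas~\ref{lem:smooth} and~\ref{lem:probe}. This proves the first claim by backward induction.

Condition on everything before the samples for step $h$ are drawn. The pairs $(X,Y)$ are then i.i.d., with $\E XX^\top=\Sigma_h$ and $\E X(Y-\ip{X}{w_h})=0$. Apply Hoeffding's inequality entrywise, and take a union bound over steps and calls. With probability at least $1-\delta$ we always have $|\widehat W-W_1(s_1)|\le\lambda_2\le\eta$ and
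\[
\|\widehat\Sigma_h-\Sigma_h\|\le\lambda_2/2,\qquad\|e_h\|\le\lambda_2,\quad\text{where } e_h=\tfrac1n\textstyle\sum X(Y-\ip{X}{w_h}).
\]
The matrix inequalities follow because $\lambda_2\le\lambda_1$. Finally $\Lambda_h(\hw_h-w_h)=e_h-\lambda_2w_h$, so $\|\hw_h-w_h\|_{\Lambda_h}\le\sqrt{\lambda_2}(1+LM)$.
\end{proof}

From now on we work on this event. For $\alpha\in[0,1]$, Pinsker's inequality bounds the total variation distance between $\alpha\hw_h+\zeta$ and $\alpha w_h+\zeta$ by $\|\hw_h-w_h\|_{\Lambda_h}/(2\beta\sqrt{\lambda_2})\le\eta/(2M)$. Therefore
\begin{equation}\label{eq:tv}
|\E f(\alpha\hw_h+\zeta)-\E f(\alpha w_h+\zeta)|\le\eta\qquad\text{whenever }\|f\|_\infty\le M.
\end{equation}
Apply this to $f=\ip{\chi(s;\cdot)}{w_h}$ in \eqref{eq:W}, and use Lemma~\ref{lem:smooth}. At every state, visited or not,
\begin{equation}\label{eq:key}
\big|W_h(s)-F_h(s)-\E[\cV_{w_h+\zeta}(s)-\cV_\zeta(s)]\big|\le\eta.
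\end{equation}

\subsection{Proof of Optimism}

With $\zeta$ the noise of step $h$, define
\begin{equation}\label{eq:g}
g_h(s)=\cV_{v_h}(s)-\E[\cV_{v_h+\zeta}(s)-\cV_\zeta(s)].
\end{equation}
This function is Bellman-linear, and \eqref{eq:mono} gives $|g_h(s)|\le\min\{2,\ 2\E|\zeta|_s\}$. Define the \emph{debt} $U_h$ and vectors $D_h$ by $U_{H+1}=0$ and
\[
\ip{\phi_h}{D_h}=\P_hU_{h+1},\qquad U_h=g_h+\ip{c_h}{D_h}.
\]
Inductively $U_h$ is Bellman-linear, and $\|U_h\|_\infty\le2+\|U_{h+1}\|_\infty$. So $|D_h|_s\le2H$, and we can choose $\|D_h\|\le2HL$. The algorithm never computes these objects.

\begin{lemma}[The debt is small on the data]\label{lem:debt}
We have $|U_1(s_1)|\le\eta$, and $\|N_h^{-1}D_h\|\le1$ for all $h$.
\end{lemma}

\begin{proof}
By \eqref{eq:ref} and Lemma~\ref{lem:conc},
\[
\|g_h\|^2_{L^2(\bar\rho_h)}\le32d^2H\,\E\,\zeta^\top\Sigma_h\zeta=32d^2H\beta^2\lambda_2\,\mathrm{tr}(\Sigma_h\Lambda_h^{-1})\le64d^3H\beta^2\lambda_2.
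\]
Jensen's inequality and closedness \eqref{eq:closed} give $\|D_h\|_{\Sigma_h}\le\|U_{h+1}\|_{L^2(\bar\rho_{h+1})}$. With the first inequality in \eqref{eq:ref}, we obtain
\[
\|U_h\|_{L^2(\bar\rho_h)}\le8\beta\sqrt{d^3H\lambda_2}+\sqrt{1+1/H}\;\|U_{h+1}\|_{L^2(\bar\rho_{h+1})}.
\]
Hence $\|U_h\|_{L^2(\bar\rho_h)}\le14(dH)^{3/2}\beta\sqrt{\lambda_2}=\lambda_1$ for every $h$. Since $\bar\rho_1(s_1)\ge1/(TH)$, \eqref{eq:lT} gives $|U_1(s_1)|\le\lambda_1\sqrt{TH}\le\eta$. Also
\[
\|D_h\|^2_{\widehat\Sigma_h+\lambda_1I}\le2(\lambda_1^2+4H^2L^2\lambda_1)\le16H^2L^2\lambda_1,
\]
which is the second claim.
\end{proof}

\begin{lemma}[The bonus pays the debt]\label{lem:pay}
For all $h$ and $s$,
\[
F_h(s)\ge\E[\cV_{w_h+D_h+\zeta}(s)-\cV_{w_h+\zeta}(s)]-\ip{c_h(s)}{D_h}-2\eta.
\]
\end{lemma}

\begin{proof}
Fix $s$ and $\zeta$, and apply Lemma~\ref{lem:probe} with $\theta=\hw_h+\zeta$ and $D=D_h$. Write $D_h=N_h\gamma_0$ with $\|\gamma_0\|\le1$. The vectors $N_hz_j$ have norm at most $8HL$ and span a subspace $E$ of dimension $m\le\min\{k,d\}$. Let $t=\eta/(8HL)$, and consider the following event:
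\begin{itemize}
\item in a fixed orthonormal basis of $E$, each coordinate of $\gamma-\gamma_0$ is at most $t/\sqrt d$ in absolute value;
\item the component of $\gamma$ orthogonal to $E$ has squared norm at most $2d$.
\end{itemize}
On this event the projection of $\gamma$ on $E$ has norm at most $2$, so $\|\gamma\|^2\le6d$. Moreover $|\ip{z_j}{N_h\gamma-D_h}|\le\eta$ for all $j$.

The two conditions are independent. Bounding the Gaussian density from below for the first, and using Markov's inequality for the second, the event has probability at least
\[
\tfrac12e^{-2}\big(2t/\sqrt{2\pi d}\big)^m\ge p.
\]
The probe is nonnegative everywhere. So by \eqref{eq:dom}, the mean of the bonus over $\gamma$ is at least
\[
\cV_{\hw_h+\zeta+D_h}(s)-\cV_{\hw_h+\zeta}(s)-\ip{c_h(s)}{D_h}-\eta.
\]
Average over $\zeta$. The function $\theta\mapsto\cV_{\theta+D_h}(s)-\cV_\theta(s)$ is bounded by $2H\le M$, so \eqref{eq:tv} replaces $\hw_h$ by $w_h$ at a cost of $\eta$.
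\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
We show by backward induction that, at every state,
\begin{equation}\label{eq:ind}
W_h+U_h\ge V_h^\circ-3(H-h+1)\eta.
\end{equation}
This is trivial for $h=H+1$. If it holds for $h+1$, then taking backups gives
\[
\ip{\phi_h}{w_h+D_h}\ge\ip{\phi_h}{v_h}-3(H-h)\eta\qquad\text{at every }(s,a,b).
\]
Combining \eqref{eq:key} with Lemma~\ref{lem:pay}, and then using monotonicity \eqref{eq:mono}, we get
\begin{align*}
W_h+\ip{c_h}{D_h}&\ge\E[\cV_{w_h+D_h+\zeta}-\cV_\zeta]-3\eta\\
&\ge\E[\cV_{v_h+\zeta}-\cV_\zeta]-3(H-h+1)\eta\\
&=V_h^\circ-g_h-3(H-h+1)\eta.
\end{align*}
This is \eqref{eq:ind}. The lemma follows from the case $h=1$ and Lemma~\ref{lem:debt}.
\end{proof}

\subsection{Proof of the Disagreement Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
We have $\lambda_2\Lambda_h^{-1}\preceq2\lambda_2(\Sigma_h+\lambda_2I)^{-1}\preceq2\lambda_1(\Sigma_h+\lambda_1I)^{-1}$. By Cauchy--Schwarz, Lemma~\ref{lem:conc} and \eqref{eq:bonus}, in either call
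\[
\E|\zeta|_s\le\beta\sqrt{2d}\,\omega_h(s),\qquad|\hw_h-w_h|_s\le2\sqrt2LM\,\omega_h(s),\qquad F_h(s)\le2M\omega_h(s).
\]
In the main call $\mu_h=\mu_{\hw_h}$, so $V_{w_h}(s)\le\ip{\phi_h(s,\mu_h(s),b)}{w_h}+2|\hw_h-w_h|_s$ for every $b$. By \eqref{eq:key} and \eqref{eq:mono},
\begin{align*}
W_h(s)&\le V_{w_h}(s)+2\E|\zeta|_s+F_h(s)+\eta\\
&\le\ip{\phi_h(s,\mu_h(s),b)}{w_h}+\eta+3\beta\sqrt d\,\omega_h(s).
\end{align*}
The exploiter call returns a policy of the form $\pi=(\mu,\nu)$. Since $\ip{\phi_h}{w_h}=r_h+\P_hW_{h+1}$, telescoping along $\pi$ gives
\[
\overline V\le V_1^{\mu,\nu}(s_1)+(H+1)\eta+3\beta\sqrt d\sum_h\E_\pi\omega_h(s_h).
\]
In the exploiter call, $W_1(s_1)=-V_1^{\mu,\nu}(s_1)+\sum_h\E_\pi F_h(s_h)$ by definition. Hence
\[
-\underline V\le-V_1^{\mu,\nu}(s_1)+\eta+2M\sum_h\E_\pi\omega_h(s_h).
\]
Adding the two bounds proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:k}}

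Notation in this appendix is independent of Appendix A. We first build a stage game in which the max-player leaves a default action only when the parameter encodes a satisfying assignment.

\subsection{A Stage Game That Checks a Witness}

Let $e_{\mathrm c},e_0,\dots,e_n$ be the basis of $\R^{n+2}$. We call the coordinate $\mathrm c$ \emph{cash}. For $\sigma\in\{\pm1\}$ let $f_i^\sigma=\sigma e_i-e_0$. For $w\in\{\pm1\}^n$ let
\[
K(w)=\Big\{e+8\sum_{i=1}^nf_i^{w_i}-32nf\ :\ e\in\{e_{\mathrm c},e_0\},\ f\in\{0,f_1^{w_1},\dots,f_n^{w_n}\}\Big\},
\]
and let $g_w(\theta)=\min_{q\in K(w)}\ip{q}{\theta}$.

\begin{lemma}\label{lem:gadget}
Let $\Psi$ be a Boolean formula on $\{\pm1\}^n$ with at most one solution. In polynomial time one can build a matrix $G$ with entries in $\mathbb Z^{n+2}$ of polynomial magnitude, and with first row zero, such that:
\begin{enumerate}
\item[(a)] The non-cash part of each entry has $\ell_1$ norm at most $Q=256n^2$.
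\item[(b)] If $w$ solves $\Psi$, some mixture of rows has $K(w)$ as its set of entries.
\item[(c)] If the game $\ip{G}{\theta}$ has positive value, then $\Psi$ has a solution $w$, and every optimal mixture of rows has $K(w)$ as its set of entries.
\item[(d)] A fixed mixture of two columns gives zero expected cash against every row.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Psi$ as a binary tree with $Z$ nodes, with AND and OR gates and with literals at the leaves. Let $N'=(n+1)Z$. Following \cite{FHW}, give each node $g$ nonnegative variables $p_g$ and $m_{g,i}^\sigma$, subject to these equations:
\begin{itemize}
\item $m_{g,i}^++m_{g,i}^-=p_g$ for all $g$ and $i$;
\item the variables of an AND node equal those of each child;
\item the variables of an OR node are the sums of those of its children;
\item $m_{g,i}^{-\sigma}=0$ at a leaf ``$w_i=\sigma$''.
\end{itemize}
Omit $g$ at the root, and add one slack variable. Give root variables weight $1/(2n+2)$ and all other variables weight $1/(2N')$. Add the equation stating that the weighted sum of all variables equals $p$, multiplied by $2N'$. Each equation now reads $\ell(z)=0$, where $\ell$ is an integer linear form in the vector $z$ of variables.

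The rows of $G$ are the zero row and one row per variable. A mixture of rows determines $z\ge0$ by dividing probabilities by weights. A column is a choice of $e\in\{e_{\mathrm c},e_0\}$, of a pair $(j,\varsigma)$ or none, of a form $\ell$, and of a sign. Its entry at $z$ is
\[
pe+8\sum_{i,\sigma}m_i^\sigma f_i^\sigma-32n\,m_j^\varsigma f_j^\varsigma\pm8N'\ell(z)e_{\mathrm c},
\]
where the third term is absent if no pair is chosen. This is linear in $z$, so it defines $G$.

Only root variables affect the non-cash coordinates, which gives (a). Taking $e=e_0$ and a uniform sign gives (d). For (b), select the root, both children of every selected AND node, and one satisfied child of every selected OR node. Set $p_g=m_{g,i}^{w_i}=1$ at selected nodes and all other node variables to zero. The weighted sum is at most $1$, and the slack variable raises it to $1$. All equations then hold.

For (c), define
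\[
t=\min\{\theta_{\mathrm c},\theta_0\},\quad a_i^\sigma=\ip{f_i^\sigma}{\theta},\quad v=\max_\ell|\ell(z)|,\quad X=\max\{0,\max_{i,\sigma}m_i^\sigma a_i^\sigma\}.
\]
The payoff that $z$ guarantees is
\[
F(z)=pt+8\sum m_i^\sigma a_i^\sigma-32nX-8N'|\theta_{\mathrm c}|v\ \le\ pt-8\sum m_i^\sigma|a_i^\sigma|-8N'|\theta_{\mathrm c}|v .
\]
Also $F(z)\le pt-16nX$. Suppose that $F(z)>0$. Then $p,t>0$, and
\[
v<\frac{p}{8N'},\qquad\sum m_i^\sigma|a_i^\sigma|<\frac{pt}{8},\qquad32nX<2pt.
\]
Choose $w\in\{\pm1\}^n$ with $w_i\theta_i\ge0$, and let $\kappa=\sum_im_i^{-w_i}$. Since $a_i^{-w_i}\le-t$, we have $\kappa<p/8$.

We claim that $w$ solves $\Psi$. Put $E_g=\sum_im_{g,i}^{-w_i}-p_g$. At a leaf that is false under $w$, $E_g\ge-2v$. At a false AND node, $E_g$ is at least its value at a false child minus $(n+1)v$. At a false OR node, both children are false, and $E_g$ is at least the sum of their values minus $(n+1)v$. A false root would thus give $\kappa-p\ge-N'v>-p/8$, contradicting $\kappa<p/8$.

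Finally, $|m_i^{w_i}-p|\le\kappa+v\le p/2$. Hence $8\sum_i|a_i^{w_i}|\le2t$ and $32n\,a^+\le4t$, where $a^+=\max\{0,\max_ia_i^{w_i}\}$. Since $g_w(\theta)=t+8\sum_ia_i^{w_i}-32na^+\le t$, comparing term by term gives
\[
F(z)\le p\,g_w(\theta)+6t(\kappa+v)-8t\kappa-8N'tv.
\]
So $g_w(\theta)>0$. The last equation of the system gives $p\le1+v$, and therefore
\[
F(z)\le g_w(\theta)-2t\kappa-(8N'-7)tv.
\]
By (b), the value $g_w(\theta)$ is attainable. Every optimal $z$ thus has $\kappa=v=0$. Then $F(z)=p\,g_w(\theta)$ forces $p=1$, and the entries at $z$ form $K(w)$.
\end{proof}

When the value is zero, the lexicographic rule selects the zero row. So for all $\theta,\theta'$,
\begin{equation}\label{eq:gadget}
\min_b\ip{G(\mu_\theta,b)}{\theta'}=
\begin{cases}
\mathbf 1\{g_w(\theta)>0\}\,g_w(\theta')&\text{if $w$ solves }\Psi,\\
0&\text{if $\Psi$ has no solution.}
\end{cases}
\end{equation}

\subsection{The Game}

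Let $\Phi$ be a formula of size $\poly(n)$ with exactly one solution $w$, and let $\delta_0=1/(16(n+1)Q)$. We use a code $C:\{\pm1\}^n\to\{\pm1\}^J$ with $J=\poly(n)$, whose coordinates are explicit parities, and with the following property. Given $y\in[-1,1]^J$, one can list in polynomial time all $w'$ with $\ip{y}{C(w')}\ge\delta_0J$.

A Reed--Solomon code concatenated with a Hadamard code has this property for binary $y$ \cite{STV}. A real $y$ is an average of its at most $J+1$ threshold roundings, so decoding these suffices. By repeating the code we may assume that $\Delta=J/8$ is an integer with $\Delta\ge2Q$.

Define the $J\times(n+1)$ matrix $\xi$ by $\xi_{j,i}=C_j(w)w_i$, where $w_0=1$. After one dummy step, the game has $W=2n$ phases of $J$ steps each, and then a final step. The state at step $j$ of phase $l$ contains two $J\times(n+1)$ matrices $x,x'$, both initially zero. Rows $j,\dots,J$ of $x'$ are zero. Let
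\[
\tau=\Delta+\ip{x}{\xi},\qquad\alpha_l=2^{-l}/(4\Delta),\qquad\bar\tau_l=(2^{l+1}-2)\Delta.
\]
There are two kinds of states, and play starts in a hidden one.
\begin{itemize}
\item A \emph{hidden} state has integer entries bounded by $Q$, and $|\ip{x}{\xi}|,|\ip{x'}{\xi}|\le\Delta/2$. It also contains fresh uniform draws $y\in\{\pm1\}$ and $u\in[2\Delta]$. Its matrix is the $G$ of Lemma~\ref{lem:gadget} for
\[
\Psi(w')=\Phi(w')\ \wedge\ [C_j(w')=y]\ \wedge\ \Big[\Delta+\sum_{j',i}x_{j',i}C_{j'}(w')w'_i\ge u\Big].
\]
Parity and counting have explicit formulas of polynomial size, so $G$ can be computed without knowing $w$. We pad with zero rows and trivial equations, so that all these matrices have the same shape.
\item An \emph{exposed} state has arbitrary rational entries bounded by $2^lQ$, subject to $0\le\tau\le\bar\tau_l$ and $-\Delta\le\ip{x'}{\xi}\le\Delta+(j-1)\bar\tau_l/(4\Delta)$. It has $y=C_j(w)$. The first row of its matrix is zero. Every other row is $\tau/(4\Delta)$ times the mixed row of Lemma~\ref{lem:gadget}(b).
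\end{itemize}

If the players select the entry $q$, the max-player is paid $\alpha_lq_{\mathrm c}$. Row $j$ of $x'$ is set to $y(q_0,\dots,q_n)$, which gives a matrix $x''$. The feature is $(1,2^{-l}x,2^{-l}x'',2^{-l}q_{\mathrm c})$. The next state contains $(x,x'')$, or $(x'',0)$ if a new phase begins. It is exposed if the current state is exposed or if $|\ip{x''}{\xi}|>\Delta/2$.

After phase $W$, the game moves to a state \emph{win} with probability $\alpha_W(\Delta+\ip{x''}{\xi})$, and to a state \emph{lose} otherwise. The final payment is $\mathbf 1\{\text{win}\}$, with feature $(1,0,0,\mathbf 1\{\text{win}\})$. The dummy step has feature $(1,0,0,0)$.

These transitions stay in the state space. A step from a hidden state changes $\ip{x'}{\xi}$ by at most $Q\le\Delta/2$. For $q\in K(w)$ we have
\begin{equation}\label{eq:unit}
\sum_{i=0}^nq_iw_i=1-q_{\mathrm c}\in\{0,1\}.
\end{equation}
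So a step from an exposed state increases $\ip{x'}{\xi}$ by $0$ or $\tau/(4\Delta)$. Finally, $\bar\tau_{l+1}=2\Delta+2\bar\tau_l$ and $\alpha_W\bar\tau_{W+1}\le1$.

Features and payments have magnitude $\poly(n)$. We divide the features by $\poly(n)$ and map the payments affinely into $[0,1/H]$, which shrinks value differences by a factor $\poly(n)$. Below we use the original units.

\paragraph{Completeness.}
Payments are linear in the features. Fix $\theta,\theta'$ and a step $(l,j)$. Then $V^{\mu_\theta}_{\theta'}$ is an affine function of $(x,x')$ plus a term from the matrix. At a hidden state, $\Psi$ is solvable exactly when $y=C_j(w)$ and $u\le\tau$, which has probability $\tau/(4\Delta)$. By \eqref{eq:gadget}, the mean of the matrix term is $\tau/(4\Delta)$ times a number that does not depend on the state. At an exposed state the term equals the same expression. The backup is thus affine in $(x,x')$, and hence linear in the preceding feature. The same holds at the final step, because the winning probability is linear.

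\paragraph{Boundedness.}
The exposed states of phase $l$ include $x=x'=0$. They also include the states in which a single entry of $x$, or of the first $j-1$ rows of $x'$, equals $2^{l-2}$ times the matching entry of $\xi$. They include a state with $\tau=\bar\tau_l$ as well. Each basis vector of $\R^{n+2}$ is a combination of elements of $K(w)$ with total weight $O(1)$. Hence every coordinate that is not identically zero at a step is a combination of features at that step with total weight $\poly(n)$. A linear function bounded by $1$ therefore has a coefficient vector of norm $\poly(n)$, so $L=\poly(n)$.

\paragraph{The value is at least $1/4$.}
Let the max-player use the mixed row of Lemma~\ref{lem:gadget}(b) whenever $\Psi$ is solvable, the zero row at other hidden states, and the second row at exposed states. Consider the payments so far plus
\[
\alpha_l\big(\ip{x'}{\xi}+(J-j+1)\tau/(4\Delta)\big).
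\]
By \eqref{eq:unit}, its expectation is unchanged within a phase, whatever the opponent does. It increases by $\alpha_l\Delta$ when phase $l$ ends, and it starts at $2\alpha_1\Delta=1/4$. The expected total payment is therefore at least $1/4$.

\subsection{The Reduction}

Take $\epsilon=1/8$ in the original units, so that $N=\poly(n)$. Suppose that a learner succeeds in time $T_0\le2^n$. Run it, and then run its output for one episode against the mixed column of Lemma~\ref{lem:gadget}(d). That column pays zero expected cash. So this last episode ends in a win with probability at least $\frac23(\frac14-\frac18)=\frac1{12}$.

We simulate the whole interaction without $w$, by treating every state as hidden and ending every episode in a loss. The simulation agrees with the real game until either some $x''$ has $|\ip{x''}{\xi}|>\Delta/2$, or an episode with no such $x''$ is won. The second event has probability at most $2^{-W}$ per episode. So with probability at least $\frac1{12}-(T_0+1)4^{-n}$, the simulation produces an $x''$ with $|\ip{x''}{\xi}|>J/16$.

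Some column of $x''/Q$ or $-x''/Q$ then has inner product at least $\delta_0J$ with $C(w)$. List decoding all columns of all simulated matrices, and testing the candidates on $\Phi$, finds $w$ in time $T_0\cdot\poly(n)$.

Adding random parity constraints makes a satisfiable 3-CNF formula uniquely satisfiable with probability $\Omega(1/n)$, and adds no variables \cite{VV}. Running the simulation with a clock thus decides 3-SAT with one-sided error in time $T_0\cdot\poly(n)$. If $T_0=\poly(N)$, this gives $\mathrm{NP}=\mathrm{RP}$. If $T_0=2^{N^c}$ with $c$ small enough, it gives a randomized algorithm running in time $2^{o(n)}$. \qed

\section{Proof of Theorem~\ref{thm:online}}

Take a graph with $n$ vertices and $m$ edges. For an edge $e=(i,j)$ and $x\in\{\pm1\}^n$, let $z_e(x)=(x_i-x_j)/2$, so that $\mathrm{cut}(x)=\sum_e|z_e(x)|$. Let $x^\star$ be a maximum cut, and put $\vartheta_e=z_e(x^\star)$.

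In the first $n$ steps, the max-player chooses the bits of $x$ and receives no reward. The feature lists a constant $1$ and the bits chosen so far. Then there is one step per edge $e$, at which the min-player chooses $b\in\{-1,0,1\}$. The feature and the reward are
\[
(1,\ x,\ z_e(x)-b,\ |b|)\qquad\text{and}\qquad\frac{1+\vartheta_e(z_e(x)-b)+|b|}{4m}.
\]
All features are divided by $n+6$.

Each feature is a linear image of the preceding one plus a vector that depends only on the actions. Stage equilibria and best responses are therefore the same at all states of a step, and Assumptions~\ref{as:comp} and~\ref{as:mirror} follow. The bits range over a full cube and the three points $(-b,|b|)$ are affinely independent, so Assumption~\ref{as:bdd} holds with $L=\poly(n)$.

Since $|\vartheta_e|\le1$, the action $b=0$ is optimal for the min-player. Hence
\[
V_1^\star(s_1)=\frac{m+\max_x\sum_e\vartheta_ez_e(x)}{4m}=\frac{m+\mathrm{cut}(x^\star)}{4m}.
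\]
Let the opponent instead play $b=z_e(x)$. An episode then returns $(m+\mathrm{cut}(x))/(4m)$, and it can be simulated without knowing $\vartheta$. Every episode that misses a maximum cut adds at least $1/(4m)$ to the regret. For some $K=\poly(n)$, the assumed bound on the expected regret is at most $K/(8m)$. So with probability at least $1/2$, the learner plays a maximum cut within $K$ episodes. This puts \textsc{Max-Cut} in $\mathrm{RP}$. \qed

\end{document}
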